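\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE\bf Sharp Thrust--Accuracy Limits for Aerial Transportation\\ of a Rigid Body by One or Two Quadrotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines how much thrust one or two quadrotors need to keep the position and attitude of a suspended rigid body within $\eps$ of a desired trajectory. The links are massless and inextensible, and are attached at distinct points other than the mass center. For every smooth trajectory on a finite interval that requires a moment the links cannot exert, the least peak thrust has exact order $\eps^{-\alpha}$ as $\eps\to0$. The exponent is $1$ for rigid links, $3/2$ for two cables, and $2$ for one cable, with one exception. If the links are attached on a Hess axis of the payload, such as an axis of symmetry, and a moment about that axis is required, it is $3$ for two rigid links, $7/2$ for two cables, and $4$ for one link of either type. When the control moments and squared angular velocities of the quadrotors are counted along with the thrust, $3/2$ and $7/2$ become $5/3$ and $11/3$, and the other exponents are unchanged. The lower bounds hold for every controller and initial state. They are attained by open-loop motions from suitably chosen initial states, with collisions ignored.
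\end{abstract}

\section{Introduction}

A team of quadrotors can control both the position and the attitude of a suspended payload~\cite{MFK,SK}. Lee constructed geometric tracking controllers for the coupled dynamics of the payload, links, and quadrotors~\cite{Lee14}, and made them adaptive~\cite{Lee15}. These controllers assume that the links can exert an arbitrary force and moment, which requires three attachment points that are not collinear. Two links exert no moment about the line joining their attachment points, and one link exerts none about its attachment point. Results for smaller teams therefore typically control only part of the attitude, such as the direction of a rod~\cite{PD,GC}.

A missing moment does not preclude approximate tracking. Large oscillatory inputs produce averaged forces in unactuated directions~\cite{Bullo}, and there are general sufficient conditions for a mechanical system to follow any curve to any accuracy in this way~\cite{MCB,BS1,BS2}; see also~\cite{BW}. For kinematic systems, the cost of approximating an infeasible curve is studied as nonholonomic complexity~\cite{Jean}. These results do not give the least thrust for aerial transportation. There, a cable can only pull, the direction of its force changes only when a quadrotor moves, and the direction of the thrust changes only when the quadrotor rotates.

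This paper finds the price of dropping the rank assumption of~\cite{Lee15}. For one or two quadrotors, attached at distinct points other than the mass center, we determine the order of the least thrust that achieves accuracy $\eps$ along any smooth trajectory that requires a missing moment. We do so for rigid links and for cables, for every inertia matrix of the payload, and with or without a charge for rotating the quadrotors. To our knowledge, matching bounds of this kind have not been obtained for suspended loads.

The exponents reflect two effects. The payload needs oscillating forces of order $\eps^{-1}$, or $\eps^{-3}$ in the exceptional case. Cables transmit only a fraction of the thrust as such forces, namely $\eps^{1/2}$, $\eps^{2/3}$, or $\eps$, depending on the model. Proving these transmission bounds for arbitrary motions is the main step of the lower bounds. The constructions combine three known ideas, which are vibrational averaging~\cite{Bullo}, geometric phase, and internal tension~\cite{SK,TGPF}, at the scales that meet the lower bounds.

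The results concern what is achievable in the disturbance-free model. We do not design a feedback law that attains the bounds, and we do not model collisions or limits on the rate of change of the thrust magnitude.

\section{Problem Formulation}

Consider $n$ quadrotors connected to a rigid payload by massless links. The payload has mass $m_0$, positive-definite inertia matrix $J$, mass center $x\in\R^3$, and attitude $R\in\SO$, with $\dot R=R\hat\Omega$ and $\hat vw=v\times w$. Its angular momentum is $L=RJ\Omega$. The $i$-th link is attached at the body-fixed point $\rho_i$, called a \emph{hook}. Let $r_i=R\rho_i$ and $p_i=x+r_i$. The $i$-th quadrotor has mass $m_i$, inertia matrix $J_i$, attitude $R_i$, and body angular velocity $\Omega_i$. Its mass center is at $p_i+l_is_i$, where $l_i>0$ is fixed and $s_i$ is a unit vector. The gravitational acceleration is $g\in\R^3$, and $|\cdot|$ is the Euclidean norm.

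\subsection{Equations of Motion}

Let $T_i$ be the tension of the $i$-th link, and let $\mu_i=T_is_i$ be its force on the payload. Then
\begin{gather}
m_0(\ddot x-g)=\sum_i\mu_i,\qquad \dot L=\sum_i r_i\times\mu_i,\label{load}\\
m_i(\ddot p_i+l_i\ddot s_i-g)=u_i-\mu_i,\label{quad}\\
u_i=f_ib_i,\qquad b_i=-R_ie_3,\qquad J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i,\label{att}
\end{gather}
where $f_i\ge0$ is the thrust, $M_i$ is the control moment, and $e_3=[0,0,1]^T$. Eliminating the tensions gives the model of~\cite{Lee15} without disturbances. For \emph{rigid links}, $T_i$ may have either sign. For \emph{cables}, we require $T_i\ge0$, and the lengths remain fixed. As in~\cite{Lee15}, the \emph{simplified model} is \eqref{load}--\eqref{quad} with arbitrary inputs $u_i\in\R^3$, and the \emph{full model} is \eqref{load}--\eqref{att}. All solutions are assumed smooth.

\subsection{Tracking Problem}

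Fix a smooth command $(x_d,R_d):[0,t_f]\to\R^3\times\SO$. The subscript $d$ denotes values along it. The tracking error is
\[
e=(x-x_d,E)\in\R^{12},\qquad E=R-R_d.
\]
The moment that the command requires about the first hook, and the space of axes about which the links exert no moment, are
\[
N_d=\dot L_d-m_0r_{1d}\times(\ddot x_d-g),\qquad
\mathcal Z=\{\zeta\in\R^3:\zeta\times(\rho_i-\rho_1)=0\text{ for all }i\}.
\]
The command is \emph{balanced} if $R_d\zeta\cdot N_d\equiv0$ for all $\zeta\in\mathcal Z$. Equivalently, some smooth forces $\mu_i$ satisfy \eqref{load} along it. The rank assumption of~\cite{Lee15} says that $\mathcal Z=\{0\}$, so that every command is balanced.

If there are at least two distinct hooks, a balanced command can be followed exactly. Choose positive weights $w_i$ such that the weighted centroid $\bar\rho$ of the hooks is not a hook, and add $\lambda w_iR_d(\rho_i-\bar\rho)$ to $\mu_i$. This preserves \eqref{load}. For large $\lambda$, it gives $T_i=|\mu_i|>0$ and $u_i\ne0$ in \eqref{quad}.

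We study unbalanced commands, and assume from now on that
\begin{equation}
n\in\{1,2\},\qquad \rho_i\neq0,\qquad \rho_1\ne\rho_2\ \text{ if } n=2.\label{ass}
\end{equation}
A line $\R\zeta$ through the mass center, with $|\zeta|=1$, is a \emph{Hess axis} if there is $\kappa>0$ such that
\begin{equation}
v\cdot J^{-1}v=|v|^2/\kappa\quad\text{for all }v\perp\zeta.\label{hess}
\end{equation}
There are two Hess axes if the principal moments are distinct. If exactly two moments coincide, the symmetry axis is the only one, and if all three coincide, every axis is one. This condition is classical for the heavy top~\cite{BM}, and it is the obstruction to controlling a spacecraft with two torques~\cite{Crouch}.

An unbalanced command is \emph{singular} if all hooks lie on a Hess axis $\R\zeta$ and $R_d\zeta\cdot N_d\not\equiv0$. Every other unbalanced command is \emph{regular}.

\section{Least Thrust for Simplified Dynamic Model}

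Define
\[
\mathcal F(\eps)=\inf\ \max_{i,t}|u_i(t)|,
\]
where the infimum is over all solutions of the simplified model, from any initial state, that satisfy $|e(t)|\le\eps$ on $[0,t_f]$. We first motivate the result by scaling arguments. The proofs are in the Appendix.

\subsection{Force Required by the Payload}

An oscillation of amplitude $\eps$ and frequency $\omega$ needs forces of order $\Phi=\eps\omega^2$. As the hooks move together with these forces, a mean moment of order $\eps\Phi$ results. A regular command therefore calls for $\omega=\eps^{-1}$. No such moment arises about a Hess axis. The payload can still be turned about that axis by moving the axis around small cones, which yields a rate of order $\eps^2\omega$. A singular command therefore calls for $\omega=\eps^{-2}$.

\subsection{Force Delivered by the Links}

A rigid link reverses its force without turning, so thrust of order $\Phi$ should suffice. A single cable must swing around in every period, which takes thrust of order $\omega^2$. So must a single rigid link that is to produce a coning motion. Two cables can instead be pulled against each other with a tension $\lambda$ and deflected by angles of order $\Phi/\lambda$. This takes thrust of order $\lambda+\Phi\omega^2/\lambda$, which is least for $\lambda=\eps^{1/2}\omega^2$.

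These orders can be achieved, and no other motion does better.

\begin{prop}\label{P1}
Assume \eqref{ass}, and fix an unbalanced command. There are positive constants $c,C,\eps_0$, depending on the system and the command, such that
\[
c\,\eps^{-\alpha}\le\mathcal F(\eps)\le C\eps^{-\alpha}\qquad(0<\eps\le\eps_0),
\]
where $\alpha$ is given by the following table.
\begin{center}
\begin{tabular}{l|cccc}
 & two rigid links & one rigid link & two cables & one cable\\\hline
regular & $1$ & $1$ & $3/2$ & $2$\\
singular & $3$ & $4$ & $7/2$ & $4$
\end{tabular}
\end{center}
The same bounds hold for the least peak thrust of the full model when the moments and angular velocities of the quadrotors are unrestricted.
\end{prop}
\begin{proof}
See Appendices \ref{low} and \ref{up}.
\end{proof}

The lower bound does not depend on the initial state, so it applies to each period of a periodic command. Hence, for a periodic or constant unbalanced command, every controller whose thrust is bounded by $F$ satisfies
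\[
\limsup_{t\to\infty}|e(t)|\ge c'(1+F)^{-1/\alpha},
\]
where $c'>0$ is independent of the controller and of $F$.

\section{Least Effort for Full Dynamic Model}

A quadrotor must rotate to redirect its thrust. To account for this, define the \emph{effort} of a solution, in fixed units, as
\[
\max_{i,t}\ \max\{f_i,\,|M_i|,\,|\Omega_i|^2\}.
\]
These three quantities scale alike under a change of the unit of time. The last one is used in the proof. It excludes a rapidly tumbling quadrotor, whose thrust axis can turn quickly under a small moment. Let $\mathcal G(\eps)$ be the infimum of the effort over all solutions of the full model with $|e(t)|\le\eps$ on $[0,t_f]$.

In the two-cable motion above, the thrust axes tilt by angles of order $\Phi\omega^2/\lambda^2$. This takes moments of order $\Phi\omega^4/\lambda^2$, and equating these to $\lambda$ gives $\lambda=\eps^{1/3}\omega^2$. This is the only change caused by the attitude dynamics.

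\begin{prop}\label{P2}
Assume \eqref{ass}, and fix an unbalanced command. There are positive constants $c,C,\eps_0$, depending on the system and the command, such that
\[
c\,\eps^{-\alpha}\le\mathcal G(\eps)\le C\eps^{-\alpha}\qquad(0<\eps\le\eps_0),
\]
where $\alpha$ is given by the following table.
\begin{center}
\begin{tabular}{l|cccc}
 & two rigid links & one rigid link & two cables & one cable\\\hline
regular & $1$ & $1$ & $5/3$ & $2$\\
singular & $3$ & $4$ & $11/3$ & $4$
\end{tabular}
\end{center}
The upper bounds are achieved with $f_i>0$ and, for cables, with $T_i>0$ at all times.
\end{prop}
\begin{proof}
See Appendices \ref{low} and \ref{up}.
\end{proof}

\section{Example}

Consider a uniform box of size $1.0\times0.8\times0.2\,\mathrm m$ with the hooks used in~\cite{Lee15}, namely $\rho_1=[0.5,0,-0.1]^T$ and $\rho_{2,3}=[-0.5,\pm0.4,-0.1]^T$. The command is a level hover, with $R_d=I$ and $g=|g|e_3$. Three quadrotors follow it exactly.

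Suppose the third is detached. Then $(\rho_2-\rho_1)\cdot N_d=-0.2\,m_0|g|\neq0$. The line through the remaining hooks misses the mass center, so the command is regular. Under a large thrust limit $F$, the least pose error has order $F^{-1}$ with rigid links and $F^{-2/3}$ with cables. If $F$ limits the effort, the latter becomes $F^{-3/5}$. If only the first quadrotor remains, the command is still regular, since $\rho_1\cdot N_d=0$ and $N_d\ne0$. With a cable, the least error then has order $F^{-1/2}$.

In contrast, consider a uniform cube hung from the center of its top face and commanded to yaw at a nonconstant rate. This command is singular, and the least error has order $F^{-1/4}$ with either type of link.

\appendix

Throughout, $\eps$ is sufficiently small. The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the system and the command unless stated otherwise. Equation \eqref{load} has the form
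\begin{equation}
\ddot e=\sum_iB_i(R)\mu_i+B_0(t,R,\dot R).\label{err}
\end{equation}
Here $B_i$ is smooth, and $B_0$ is a smooth function of $t$ plus a quadratic form in $\dot R$ with coefficients smooth in $R$. If $|e|\le\eps$, Taylor's formula gives $\sup|\dot e|^2\le C\eps(\eps+\sup|\ddot e|)$. If also $|\mu_i|\le\Theta$ with $\Theta\ge1$, then $|\ddot e|\le C(\Theta+|\dot e|^2)$. Combining these,
\begin{equation}
|\dot e|^2\le C\eps\Theta,\qquad|\ddot e|\le C\Theta.\label{landau}
\end{equation}
We also use $|\dot s|^2=-s\cdot\ddot s\le|\ddot s|$ for unit vectors $s(t)$.

\subsection{Proof of the Lower Bounds}\label{low}

Consider a solution with $|e|\le\eps$ and $|u_i|\le F$. We may assume $F\ge1$.

\paragraph{Bound on the Tensions}
Since the initial state is arbitrary, we must first exclude large tensions sustained by centrifugal force.

\begin{lem}\label{apriori}
We have $|T_i|+|\ddot s_i|+|\ddot e|\le CF$ and $|\dot e|^2\le C\eps F$.
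\end{lem}
\begin{proof}
Let $\Theta=F+\max_{i,t}|T_i|$ and $V=\max_{i,t}|\dot s_i|$. By \eqref{landau} and \eqref{quad}, $|\ddot s_i|\le C\Theta$. It suffices to show $\Theta\le CF$. The component of \eqref{quad} along $s_i$ is
\[
\frac{T_i}{m_i}+\sum_jG_{ij}T_j=l_i|\dot s_i|^2+O(F+|\Omega|^2),\qquad
G_{ij}=\frac{s_i\cdot s_j}{m_0}+(r_i\times s_i)\cdot RJ^{-1}R^T(r_j\times s_j).
\]
As $G$ is positive-semidefinite and $|\Omega|^2\le C(1+\eps\Theta)$, we get $\Theta\le C(F+V^2)$.

Suppose there is a sequence of solutions with $\eps\to0$ and $\Theta/F\to\infty$. Then $V^2\ge c\Theta$. Measure time in units of $\Theta^{-1/2}$, and take a unit interval on which $V$ is attained. Along a subsequence, $s_i$ converges in $C^1$ and $T_i/\Theta$ converges weak-$*$ in $L^\infty$ to some $\bar T_i$. By \eqref{landau}, the rescaled velocity of the payload tends to zero, so we may also assume that its pose tends to a constant. In the limit, \eqref{load} and \eqref{quad} give
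\[
m_il_is_i''=-\bar T_is_i,\qquad\sum_i\bar T_is_i=0,\qquad\sum_ir_i\times\bar T_is_i=0.
\]
Thus each $s_i$ moves on a great circle at constant speed, and $\bar T_i=m_il_i|s_i'|^2$. This speed is positive for some $i$. For $n=1$, that contradicts the second equation. For $n=2$, the last two equations make this moving $s_i$ parallel to the fixed vector $r_1-r_2\neq0$, again a contradiction.
\end{proof}

\paragraph{Force Required by the Payload}
Choose a unit vector $\zeta\in\mathcal Z$ such that $\bar d=R_d\zeta$ satisfies $\bar d\cdot N_d>0$ on an open subinterval of $(0,t_f)$. In the singular case, take $\zeta$ on the Hess axis. Fix a smooth $\chi\ge0$ that is compactly supported in this subinterval and equals one on some $[t_1,t_2]$ with $t_1<t_2$. Put $\mu_1^\perp=\mu_1$ for $n=1$, and $\mu_i^\perp=\bar d\times\mu_i$ for $n=2$. Define
\[
\mathcal I=\int\chi\sum_i|\mu_i^\perp|\,dt.
\]

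\begin{lem}\label{demand}
We have $\mathcal I+\eps F\ge c\eps^{-1}$. For a singular command, $\mathcal I+\eps F\ge c\eps^{-3}$ and
\begin{equation}
\max_{t\in[t_1,t_2]}\Big|\int_{t_1}^t(E^T\dot E-\dot E^TE)\Big|\ge c.\label{area}
\end{equation}
\end{lem}
\begin{proof}
Let $N=\dot L-m_0r_{1d}\times(\ddot x-g)=\sum_i(r_i-r_{1d})\times\mu_i$. Since $\zeta\in\mathcal Z$,
\[
|\bar d\cdot N|=\Big|\sum_i\bar d\cdot(E\rho_i\times\mu_i)\Big|\le C\eps\sum_i|\mu_i^\perp|.
\]
Up to $O(\eps+\eps|\dot e|)$, the difference $L-L_d$ is linear in $\dot E$, with coefficients that are fixed smooth functions of $t$. Integrating by parts twice and using Lemma~\ref{apriori},
\[
\int\chi\,\bar d\cdot(N-N_d)\,dt=O(\eps+\eps\sqrt{\eps F}).
\]
Since $\int\chi\,\bar d\cdot N_d>0$, we obtain $c\le C\eps(\mathcal I+1+\eps F)$. This is the first claim.

Now let the command be singular, and put $h=\zeta\cdot J\Omega$. By \eqref{hess}, $J^{-1}v-v/\kappa$ is parallel to $\zeta$ for $v\perp\zeta$. Taking $v=J\Omega-h\zeta$ gives $\zeta\cdot(J\Omega\times\Omega)=h\,k\cdot\Omega$, where $k=J(J^{-1}\zeta\times\zeta)$. Hence every attitude curve satisfies
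\begin{equation}
R\zeta\cdot\dot L=\dot h-h\,k\cdot\Omega.\label{spin}
\end{equation}
The left side vanishes along a solution, so $h(t)=h(t_1)\exp(k\cdot\int_{t_1}^t\Omega)$.

Suppose that $\eps$ and the left side of \eqref{area} tend to zero along a sequence of solutions. The matrix $\hat\Omega-\hat\Omega_d$ is the skew part of $R_d^T\dot E+E^T\dot R_d+E^T\dot E$. Therefore $\int_{t_1}^t\Omega\to\int_{t_1}^t\Omega_d$, and hence $\int_{t_1}^th\to\int_{t_1}^th_d$, uniformly on $[t_1,t_2]$. It follows that $h(t_1)$ converges, and that $h_d$ is a constant multiple of $\exp(k\cdot\int_{t_1}^t\Omega_d)$. By \eqref{spin}, $\bar d\cdot N_d=\bar d\cdot\dot L_d=0$ on $[t_1,t_2]$. This contradiction proves \eqref{area}.

By \eqref{area} and the Cauchy--Schwarz inequality, $\int\chi|\dot E|^2\ge c\eps^{-2}$. As the hooks lie on $\R\zeta$, we have $|\ddot E|\le C(1+\eps F+\sum_i|\mu_i^\perp|)$. Thus
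\[
c\eps^{-2}\le\int\chi|\dot E|^2=\frac12\int\ddot\chi|E|^2-\int\chi E\cdot\ddot E\le C\eps(1+\eps F+\mathcal I),
\]
which gives the remaining claim.
\end{proof}

Since $\mathcal I\le CF$, we have $F\ge c\eps^{-1}$ in all cases and $F\ge c\eps^{-3}$ in the singular case. From now on, terms of order $1$ or $\sqrt{\eps F}$ are absorbed in $O(\eps F)$. In particular, \eqref{err} becomes
\begin{equation}
\ddot e=\sum_iB_i(R_d)\mu_i+O(\eps F).\label{lin}
\end{equation}

\paragraph{One Cable}
Here $|\mu_1|=T_1=m_0s_1\cdot(\ddot x-\ddot x_d)+O(1)$. Two integrations by parts give
\[
\mathcal I=m_0\int\frac{d^2(\chi s_1)}{dt^2}\cdot(x-x_d)\,dt+O(1)\le C\eps F.
\]
Lemma~\ref{demand} yields the exponents $2$ and $4$.

\paragraph{Two Cables}
Fix $i$ and a unit vector $n_0\perp\zeta$. Let $\mathsf n=R_dn_0$ and $\delta=\mathsf n\cdot s_i$. The kernel of the map $(\mu_1,\mu_2)\mapsto\sum_jB_j(R_d)\mu_j$ consists of the pairs with zero resultant force and moment, namely $(\lambda\bar d,-\lambda\bar d)$. The functional $\mathsf n\cdot\mu_i$ vanishes on this kernel, so it equals $q(t)\cdot\sum_jB_j(R_d)\mu_j$ for a fixed smooth $q$. By \eqref{lin}, the function $y=q\cdot e$ satisfies
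\begin{equation}
y=O(\eps),\qquad\ddot y=T_i\delta+O(\eps F).\label{y}
\end{equation}
The second derivative of $\chi\delta$ is $O(F)$. Multiplying \eqref{y} by $\chi\delta$ and integrating by parts gives $\int\chi T_i\delta^2\le C\eps F$. Since $0\le T_i\le CF$,
\[
\int\chi|\mathsf n\cdot\mu_i|\le\Big(\int\chi T_i\Big)^{1/2}\Big(\int\chi T_i\delta^2\Big)^{1/2}\le C\eps^{1/2}F.
\]
Summing over $i$ and over two orthogonal choices of $n_0$ gives $\mathcal I\le C\eps^{1/2}F$. Lemma~\ref{demand} yields the exponents $3/2$ and $7/2$.

\paragraph{One Rigid Link, Singular Command}
Let $b\in\R^{12}$ be the unit vector along $B_1(R_d)s_1$, whose first block is $s_1/m_0$. Then $|\dot b|^2+|\ddot b|\le CF$, and $b\wedge\ddot e=O(\eps F)$ by \eqref{lin}. Consider
\[
w=b\wedge\dot e-\dot b\wedge e=\frac{d}{dt}(b\wedge e)-2\dot b\wedge e.
\]
The first expression gives $\dot w=b\wedge\ddot e-\ddot b\wedge e=O(\eps F)$. The second shows that the mean of $w$ over any interval of length $F^{-1/2}$ is $O(\eps\sqrt F)$. Hence $w$, $b\wedge\dot e$, and $\frac d{dt}(b\wedge e)$ are all $O(\eps\sqrt F)$. It follows that $\dot e=b\,\frac d{dt}(b\cdot e)+O(\eps\sqrt F)$, and so
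\[
e\wedge\dot e=\frac d{dt}\big[(b\cdot e)\,e\wedge b\big]+O(\eps^2\sqrt F).
\]
The entries of $E^T\dot E-\dot E^TE$ are sums of components of $e\wedge\dot e$. Thus \eqref{area} gives $c\le C\eps^2\sqrt F$, which is the exponent $4$.

This proves all lower bounds of Proposition~\ref{P1}. As $\mathcal G\ge\mathcal F$, it also proves those of Proposition~\ref{P2}, except for two cables.

\paragraph{Two Cables, Full Model}
We need an inequality for a chain of double integrators with nonnegative gains. The gains may vanish and may vary arbitrarily fast.

\begin{lem}\label{chain}
Let $\Lambda$ be a positive integer. Suppose that smooth scalar functions on $[0,\Lambda]$ satisfy
\[
|y|,\ \ |y''-a_1X|,\ \ |X''-a_2\beta|,\ \ |\beta''|\ \le K,\qquad0\le a_1,a_2\le K.
\]
Then $\int_0^\Lambda|y''|\le C(\Lambda+\sup|y'|)$, where $C$ depends only on $K$.
\end{lem}
\begin{proof}
Let $I_j=[j-1,j]$. On $I_j$, write $\beta=\beta_0+O(1)$ with $\beta_0$ affine. Then $X=X_0+O(1)$, where $X_0''=a_2\beta_0$. The function $X_0$ is convex or concave on each of at most two subintervals. So $I_j$ splits into at most six intervals, on each of which $X_0\ge0$ or $X_0\le0$. As $y''=a_1X_0+O(1)$,
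\[
\int_{I_j}|y''|\le C\Big(1+\sup_{I_j}|y'|\Big).
\]
It remains to sum these suprema. Taylor's formula on both sides of $t$ shows, for $D\ge1$ and either fixed sign, that
\begin{equation}
\pm y''\ge-CD^2\text{ on }[t-1/D,t+1/D]\quad\Longrightarrow\quad|y'(t)|\le C'D.\label{semi}
\end{equation}

Let $j_1<\dots<j_m$ be the indices of the intervals containing a zero of $X$, and choose zeros $z_k\in I_{j_k}$. If $1<j<\Lambda$ and $|j-j_k|>1$ for all $k$, then $X$ has one sign on $I_j$ and its neighbors. In that case \eqref{semi} gives $\sup_{I_j}|y'|\le C$. The two end intervals, and those with $|j-j_k|\le1$ for some $k\le5$ or $k>m-5$, contribute at most $C\sup|y'|$ in total.

For each remaining interval, take $k$ with $|j-j_k|\le1$ and put $D=z_{k+5}-z_{k-5}\ge1$. The interval $[z_{k-3},z_{k+3}]$ contains $I_j$ and its neighbors. By Rolle's theorem, $X'$ vanishes at some $t_-\in(z_{k-5},z_{k-3})$ and some $t_+\in(z_{k+3},z_{k+5})$. There are two cases.
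\begin{itemize}
\item Suppose $\beta$ has two zeros in $[t_-,t_+]$. Then $|\beta|\le CD^2$ and $|X'|\le CD^3$ there. For $t\in I_j$, the function $X$ varies by at most $CD^2$ on $[t-1/D,t+1/D]$, so $\pm X\ge-CD^2$ on that interval for one sign.
\item Suppose $\beta$ has at most one zero in $[t_-,t_+]$. Up to a common change of sign of $y,X,\beta$, there is $t_*\in[t_-,t_+]$ such that $\beta\ge0$ before $t_*$ and $\beta\le0$ after it. Integrating forward from $t_-$ and backward from $t_+$ gives $X'\ge-KD$ on $[t_-,t_+]$. As $X$ vanishes at $z_{k-3}$ and $z_{k+3}$, we get $|X|\le KD^2$ between them.
\end{itemize}
In both cases, \eqref{semi} gives $\sup_{I_j}|y'|\le CD$. Each $k$ is used at most three times, and $\sum_k(z_{k+5}-z_{k-5})\le10\Lambda$.
\end{proof}

Now let $F$ bound the effort. With the notation of \eqref{y}, define
\[
\beta=\mathsf n\cdot b_i,\qquad X=\delta+\frac{m_i\,\mathsf n\cdot(p_i-p_{id})+y}{m_il_i}=\delta+O(\eps).
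\]
From \eqref{y}, \eqref{quad}, \eqref{att}, and $|\dot s_i|\le C\sqrt F\le C\eps^{1/2}F$, we obtain
\[
\ddot y=T_iX+O(\eps F),\qquad m_il_i\ddot X=f_i\beta+O(\eps^{1/2}F),\qquad\ddot\beta=O(F).
\]
Choose a time unit $t_0$ within a factor of two of $\eps^{1/6}F^{-1/2}$, such that $\Lambda=t_f/t_0$ is an integer. Since $0\le T_i,f_i\le CF$, Lemma~\ref{chain} applies to $y/\eps$, $X/\eps^{2/3}$, and $\beta/\eps^{1/3}$. In the original units it gives
\[
\int_0^{t_f}|\ddot y|\,dt\le C\big(\eps t_0^{-2}+\sup|\dot y|\big)\le C\eps^{2/3}F.
\]
By \eqref{y}, $\mathcal I\le C\eps^{2/3}F$. Lemma~\ref{demand} yields the exponents $5/3$ and $11/3$.

\subsection{Proof of the Upper Bounds}\label{up}

It suffices to construct solutions with error $O(\eps)$, since $\eps$ can then be multiplied by a constant. Put $\omega=\eps^{-1}$ for a regular command and $\omega=\eps^{-2}$ for a singular one. Let
\[
\Phi=\eps\omega^2,\qquad\eta=\sqrt\eps,\qquad\theta=\omega t,\qquad\psi=K\sqrt\Phi\,t,
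\]
where $K$ is a constant chosen below. Note that $\eps\Phi\ge1$ and $\sqrt\Phi/\omega=\eta$. Functions of the phases $\theta,\psi$ are $2\pi$-periodic, and $\avg{\cdot}$ is their mean. We write $w=O_\omega(A)$ if the $k$-th time derivative of $w$ is $O(A\omega^k)$ for every $k\ge0$. We use the loop $\gamma(\psi)=[\cos\psi,\sin\psi,\sin2\psi]^T$, which satisfies
\[
\avg\gamma=0,\qquad\avg{\gamma\gamma^T}=\tfrac12I,\qquad\gamma\times\gamma'\ne0,\qquad\gamma'\times\gamma''\ne0.
\]

We need two elementary averaging facts on $[0,t_f]$.
\begin{itemize}
\item[(A1)] Let $w(t,\phi)$ have zero mean in the phase $\phi$, with $\partial_t^kw=O(A\lambda^k)$ for all $k$. Let $\varpi$ be a constant times a negative power of $\eps$, with $1\le\lambda\le C\eta\varpi$. Then $w(t,\varpi t)=\ddot W$ for some $W$ with
\[
W=O(A\varpi^{-2}),\qquad\dot W=\varpi^{-1}\partial_\phi^{-1}w-\varpi^{-2}\partial_\phi^{-2}\partial_tw+O(A\lambda^2\varpi^{-3}),
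\]
where $\partial_\phi^{-1}$ is the primitive with zero mean. Indeed, the second time derivative of $\sum_{j<m}(j+1)(-1)^j\varpi^{-2-j}\partial_\phi^{-2-j}\partial_t^jw$ is $w+O(A\eta^m)$. Take $m$ large and integrate the remainder twice.
\item[(A2)] Let $\dot z=Z_0(t,z)+\sum_kw_k(t)Z_k(t,z)+O(\eps)$, with finitely many fixed smooth fields $Z_k$. Suppose that the $w_k$ are bounded and have primitives of size $O(\eps)$. If $z$ starts within $O(\eps)$ of a fixed solution of $\dot z=Z_0$ on $[0,t_f]$, then it stays within $O(\eps)$ of it. This follows by integrating the terms $w_kZ_k$ by parts and applying Gronwall's inequality in a compact neighborhood of that solution.
\end{itemize}

A \emph{force program} is a family of forces $\mu_i=O_\omega(\Phi)$, together with solutions of \eqref{load} that satisfy $e=O(\eps)$. For a force program, \eqref{landau} gives $\dot e=O(\eps\omega)$. Repeated differentiation of \eqref{err} then gives
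\begin{equation}
e=O_\omega(\eps),\qquad\ddot p_i-g=\sum_jB_{ij}(t)\mu_j+O_\omega(\eps\Phi),\label{hook}
\end{equation}
with fixed smooth matrices $B_{ij}$. We first show how the quadrotors realize a force program, and then construct the programs.

\paragraph{Realization by Quadrotors}
Once $\mu_i$ is written as $T_is_i$, equation \eqref{quad} defines $u_i$. If $u_i$ never vanishes, put $f_i=|u_i|$ and $b_i=u_i/f_i$. Choose $R_i(0)$ with $-R_i(0)e_3=b_i(0)$, and let $\dot R_i=(b_i\times\dot b_i)^\wedge R_i$. Then \eqref{att} holds with $|M_i|+|\Omega_i|^2\le C|\ddot b_i|$. So it suffices to show $u_i\neq0$ and to bound $|u_i|$ and $|\ddot b_i|$.

\begin{lem}\label{cables}
(i) For $n=2$, the payload motion of any force program can be realized by cables with thrust $O(\eps^{1/2}\omega^2)$. It can also be realized with effort $O(\eps^{1/3}\omega^2)$.

(ii) For $n=1$, suppose $\mu_1=\Phi\,(w(t,\theta)+O_\omega(\eps))$, where $w$ is a fixed smooth function with $w\times\partial_\theta w\ne0$. Then the program can be realized by a cable with effort $O(\omega^2)$.
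\end{lem}
\begin{proof}
(i) Let $d$ be the unit vector along $r_1-r_2$, and let $\bar d$ be its value along the command. Add $\lambda d$ to $\mu_1$ and $-\lambda d$ to $\mu_2$, where $\lambda$ is constant and $\eps^{1/2}\omega^2\le\lambda\le\omega^2$. This does not change the motion of the payload. Let $T_i>0$ be the norms of the new forces. By \eqref{hook} and \eqref{quad}, uniformly in $\lambda$,
\[
s_i=\pm\bar d+O_\omega(\Phi/\lambda),\qquad u_i/\lambda=\pm\bar d+O_\omega(\eps\omega^4/\lambda^2).
\]
If $\lambda$ is a large constant times $\eps^{1/2}\omega^2$, then $0<|u_i|\le2\lambda$. If $\lambda=\eps^{1/3}\omega^2$, then in addition $b_i=\pm\bar d+O_\omega(\eps^{1/3})$, so that $\ddot b_i=O(\lambda)$.

(ii) Take $T_1=|\mu_1|>0$. Then $s_1=O_\omega(1)$ and $|\ddot s_1|\ge|\dot s_1|^2\ge c\omega^2$. Hence $u_1=m_1l_1\ddot s_1+O_\omega(\Phi)$ is $O_\omega(\omega^2)$, and $|u_1|\ge c\omega^2$. It follows that $b_1=O_\omega(1)$.
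\end{proof}

For rigid links, the tension must change sign while the thrust stays positive and turns much more slowly. We whirl each link at the intermediate frequency $K\sqrt\Phi$ and modulate the magnitude of the thrust that this requires.

\begin{lem}\label{whirl}
Let $\sigma_i(t,\psi)$ be fixed smooth unit vectors with $\partial_\psi\sigma_i\ne0$. Let $\tau_i/\Phi$ be fixed trigonometric polynomials in $\theta$ without constant term, with coefficients smooth in $(t,\psi)$. For a large constant $K$, there are trigonometric polynomials $\xi_i\perp\sigma_i$ in $\theta$, with coefficients smooth in $(t,\psi,\eta)$, such that every force program of the form
\[
\mu_i=T_is_i,\qquad s_i=\frac{\sigma_i+\eps\xi_i}{|\sigma_i+\eps\xi_i|},\qquad T_i=\tau_i+O_\omega(\eps\Phi)
\]
is realized by rigid links with $f_i>0$ and effort $O(\Phi)$.
\end{lem}
\begin{proof}
Fix $i$ and omit it. Since $\xi\perp\sigma$, we have $s=\sigma+\eps\xi+O_\omega(\eps^2)$. By \eqref{quad} and \eqref{hook},
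\[
u=ml(\ddot\sigma+\eps\ddot\xi)+w+O_\omega(\eps\Phi),\qquad w=\Phi\sum_{k\ne0}w_k(t,\psi)\exp(\ii k\theta).
\]
The sum is finite, and the functions $w_k$ do not depend on $K$ or on the $\xi_j$. We have $-\sigma\cdot\ddot\sigma=|\dot\sigma|^2\ge cK^2\Phi$. Therefore the projection $\Pi$ onto $\sigma^\perp$ along $\ddot\sigma$ is smooth in $(t,\psi,\eta)$. Define
\[
\xi=\sum_{k\ne0}\Big(\xi_k^0+\frac{2\ii}{k\omega}\Pi\dot\xi_k^0\Big)\exp(\ii k\theta),\qquad\xi^0_k=\frac{\Pi w_k}{mlk^2}.
\]
Applying $\omega^{-1}d/dt$ to a coefficient gains a factor $\eta$. In $\Pi(ml\eps\ddot\xi+w)$, the terms of orders $\Phi$ and $\eta\Phi$ cancel, leaving $O_\omega(\eps\Phi)$. Hence
\[
u=c_*\ddot\sigma+O_\omega(\eps\Phi),\qquad c_*=ml-\frac{\sigma\cdot(ml\eps\ddot\xi+w)}{|\dot\sigma|^2}=O_\omega(1).
\]
Here $\sigma\cdot\eps\ddot\xi=O(\eta\Phi)$. Fixing $K$ large and then taking $\eps$ small gives $c_*\ge ml/2$. So $u\ne0$, and $b$ is the unit vector along $\ddot\sigma/\Phi+O_\omega(\eps)$. This vector is bounded away from zero, and its first two derivatives are $O(\sqrt\Phi)$ and $O(\Phi)$. Thus $|u|+|\ddot b|=O(\Phi)$.
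\end{proof}

\paragraph{Regular Commands}
Let $\Gamma=\hat\rho_1^TJ^{-1}\hat\rho_1$. Let $Q$ be the linear map from symmetric matrices to $\R^3$ defined by $Q(vv^T)=v\times\Gamma v$. As $\Gamma$ is symmetric, $Q(I)=0$.

If $\zeta\ne0$ is orthogonal to the range of $Q$, then $\Gamma\hat\zeta$ is skew, so $\Gamma$ commutes with $\hat\zeta$. Since $\ker\Gamma=\R\rho_1$, this forces $\zeta\parallel\rho_1$. It also forces $\Gamma$ to be scalar on $\zeta^\perp$, which is \eqref{hess}. If in addition $\zeta\in\mathcal Z$, all hooks lie on this Hess axis. Consequently, a regular command satisfies $R_d^TN_d\in\operatorname{range}Q+\mathcal Z^\perp$ at all times. Using a linear right inverse, we obtain smooth forces $\bar\mu_i(t)$ and a smooth symmetric matrix $\mathsf C(t)$ with
\begin{equation}
m_0(\ddot x_d-g)=\sum_i\bar\mu_i,\qquad\dot L_d=\sum_ir_{id}\times\bar\mu_i+R_dQ(R_d^T\mathsf CR_d).\label{mean}
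\end{equation}
Adding a multiple of $I$, we may assume that $\mathsf C$ is positive-definite. Let $\mathsf C_0=\mathsf C$ for $n=1$, and $\mathsf C_0=\operatorname{diag}[\mathsf C,0]$ for $n=2$.

\begin{lem}\label{vib}
Let $\mu_i=\bar\mu_i+\ddot Y_i$, where $Y=(Y_i)\in\R^{3n}$ satisfies $Y=O(\eps)$ and $\dot Y=O(1)$. Suppose $\dot Y\dot Y^T=\mathsf C_0+\ddot S$, with $S=O(\eps)$ and $\dot S=O(\eta)$. Then \eqref{load} has a solution with $e=O(\eps)$.
\end{lem}
\begin{proof}
Take $x=x_d+\sum_iY_i/m_0$. In terms of $H=L-\sum_ir_i\times\dot Y_i$, the attitude equations are
\[
\Omega=J^{-1}R^T\Big(H+\sum_ir_i\times\dot Y_i\Big),\qquad\dot H=\sum_ir_i\times\bar\mu_i-\sum_i(R\Omega\times r_i)\times\dot Y_i.
\]
The part of $\dot H$ that is quadratic in $\dot Y$ is $Q_R(\dot Y\dot Y^T)$. Here $Q_R$ is linear, depends only on $R$, and satisfies $Q_R(\mathsf C_0)=RQ(R^T\mathsf CR)$. Put $\tilde H=H-Q_R(\dot S)$. The equations for $(R,\tilde H)$ are
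\[
\dot R=R(J^{-1}R^T\tilde H)^\wedge,\qquad\dot{\tilde H}=\sum_ir_i\times\bar\mu_i+RQ(R^T\mathsf CR),
\]
plus fixed smooth fields multiplied by entries of $\dot Y$, $\dot S$, $\dot S\otimes\dot S$, and $\dot Y\otimes\dot S$. All these entries are bounded and have primitives of size $O(\eps)$. For the last, integrate by parts and use $\ddot S=O(1)$. By \eqref{mean}, $(R_d,L_d)$ solves the displayed system, so (A2) applies.
\end{proof}

Let $P(t,\phi)=\sqrt2\,\mathsf C(t)^{1/2}\gamma(\phi)$, so that $\avg P=0$ and $\avg{PP^T}=\mathsf C$.

For cables, take $\mu_1=\bar\mu_1+\omega\,\partial_\phi P(t,\theta)$, and $\mu_2=\bar\mu_2$ if $n=2$. By (A1), we may take $Y_1=O(\eps)$ with $\dot Y_1=P+O(\eps)$, and $Y_2=0$. Applying (A1) to $PP^T-\mathsf C$ gives the required $S$. By Lemma~\ref{vib}, this is a force program. Lemma~\ref{cables} now gives the exponents $3/2$, $5/3$, and $2$.

For rigid links, evaluate $P$ at $(t,\psi)$, and apply Lemma~\ref{whirl} with
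\[
\sigma_i=\sigma=P/|P|,\qquad\tau_1=\sqrt2\,\Phi|P|\cos\theta,\qquad\tau_2=0.
\]
Set $T_i=\tau_i+v_i\cdot\sigma$ with bounded smooth vectors $v_i(t,\eta)$. This is allowed since $\eps\Phi=1$. Then
\[
\mu_i=\tau_i\sigma+\big(\eps\tau_i\xi_i+\sigma\sigma^Tv_i\big)+O(\eps).
\]
The matrix $\avg{\sigma\sigma^T}$ is invertible, so we can choose $v_i$ to make the mean of the bracket over both phases equal to $\bar\mu_i$. Apply (A1) in the phase $\theta$, with $\lambda=\sqrt\Phi$, to the terms with zero $\theta$-mean. Apply it in the phase $\psi$, with $\lambda=1$, to the remaining oscillating terms. This gives $Y=O(\eps)$ and
\[
\dot Y=\sqrt2\,P_0\sin\theta+\eta\,(V_1+V_2\cos\theta)+O(\eps),
\]
where $P_0$ is $P$ padded with zeros, and $V_1,V_2$ are smooth in $(t,\psi,\eta)$. Hence $\dot Y\dot Y^T-\mathsf C_0$ is the sum of $P_0P_0^T-\mathsf C_0$, which has zero $\psi$-mean, a bounded term with zero $\theta$-mean, and $O(\eps)$. Again (A1) supplies $S$. Lemmas~\ref{vib} and~\ref{whirl} give the exponent $1$.

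\paragraph{Singular Commands}
Write $\rho_i=\varrho_i\zeta$ with $\varrho_i\ne0$, and choose a positively oriented orthonormal basis $(n_1,n_2,\zeta)$. Let
\[
\nu=\frac{J\zeta}{\zeta\cdot J\zeta},\qquad\mathcal A(t)=\frac{\nu\cdot\Omega_d}{|\nu|^2}.
\]
We use the classical fact that a body with zero angular momentum about a Hess axis moves that axis as a thin rod would~\cite{BM}.

\begin{lem}\label{cone}
Let $a(t)\perp\zeta$ be bounded, with $\dot a=O(\eps^{-2})$. Suppose that $\frac12\eps^2\zeta\cdot(a\times\dot a)-\mathcal A$ has a primitive of size $O(\eps)$. Put $d=R_d\exp(\eps\hat a)\zeta$. Then there is an attitude curve with $R-R_d=O(\eps)$, $R\zeta=d$, and $L=\kappa\,d\times\dot d$.
\end{lem}
\begin{proof}
Let $R=R_d\exp(\eps\hat a)\exp(\varphi\hat\zeta)$, where $\varphi$ is determined by $\varphi(0)=0$ and $\nu\cdot\Omega=0$. Then $J\Omega\perp\zeta$. By \eqref{hess}, the component of $\Omega$ normal to $\zeta$ is $J\Omega/\kappa$, which gives $L=\kappa\,d\times\dot d$. With $\nu_\varphi=\exp(\varphi\hat\zeta)\nu$, the equation for $\varphi$ is
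\[
\dot\varphi=-\nu_\varphi\cdot(\Omega_d+\eps\dot a)+\tfrac12\eps^2\zeta\cdot(a\times\dot a)+O(\eps).
\]
The variable $z=\varphi+\eps\nu_\varphi\cdot a$ therefore satisfies
\begin{align*}
\dot z&=-\nu_z\cdot\Omega_d+\tfrac12\eps^2\zeta\cdot(a\times\dot a)-\eps^2(\nu_z\cdot\dot a)\big((\zeta\times\nu_z)\cdot a\big)+O(\eps)\\
&=-\nu_z\cdot\Omega_d+\tfrac12|\nu|^2\eps^2\zeta\cdot(a\times\dot a)-\tfrac12\eps^2\nu_z^T\frac{d(aa^T)}{dt}(\zeta\times\nu_z)+O(\eps).
\end{align*}
The averaged equation $\dot z=-\nu_z\cdot\Omega_d+|\nu|^2\mathcal A$ has the solution $z=0$. By (A2), $\varphi=O(\eps)$.
\end{proof}

Along such a curve, the moment equation in \eqref{load} is equivalent to
\begin{equation}
d\times\Big(\sum_i\varrho_i\mu_i-\kappa\ddot d\Big)=0.\label{rod}
\end{equation}
Identify $\zeta^\perp$ with $\mathbb C$ through $(n_1,n_2)$, and set
\[
a_0(t,\theta)=A_1(t)\exp(-\ii\theta)+A_2\exp(2\ii\theta),\qquad A_1=\sqrt{2A_2^2-2\mathcal A},
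\]
where the constant $A_2$ is so large that $0<A_1\le2A_2$. Then
\begin{equation}
\tfrac12\avg{\zeta\cdot(a_0\times\partial_\theta a_0)}=\mathcal A,\qquad
\zeta\cdot(\partial_\theta^2a_0\times\partial_\theta^3a_0)=32A_2^2-A_1^2+4A_1A_2\cos3\theta>0.\label{loop}
\end{equation}
By the first identity and (A1), Lemma~\ref{cone} applies to $a=a_0$.

\emph{Cables, and one rigid link.} Take $a=a_0$, $\mu_2=0$ if $n=2$, and $\varrho_1\mu_1=\kappa\ddot d+\lambda_0d$. Then \eqref{rod} holds for any scalar function $\lambda_0$. With $\bar d=R_d\zeta$, the translational equation becomes
\[
\frac{d^2}{dt^2}\big[m_0\varrho_1(x-x_d)-\kappa(d-\bar d)\big]=\lambda_0d-w_0,\qquad w_0=m_0\varrho_1(\ddot x_d-g)-\kappa\ddot{\bar d}.
\]
Write $R_d^Td=D_\eps q$, where $D_\eps=\operatorname{diag}[\eps,\eps,1]$ in the chosen basis. The vector $q$ is smooth in $(t,\theta,\eps)$ and equals $a_0\times\zeta+\zeta$ at $\eps=0$. Its components are then linearly independent functions of $\theta$, so we can define
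\[
\lambda_0=q^T\avg{qq^T}^{-1}D_\eps^{-1}R_d^Tw_0.
\]
This function and its derivatives in $(t,\theta)$ are $O(\eps^{-1})$, and $\avg{\lambda_0d}=w_0$. By (A1), there is a solution with $x-x_d=O(\eps)$. Moreover,
\[
\mu_1=\frac{\kappa\Phi}{\varrho_1}\big(R_d(\partial_\theta^2a_0\times\zeta)+O_\omega(\eps)\big).
\]
By \eqref{loop}, Lemma~\ref{cables} applies and gives the exponents $7/2$, $11/3$, and $4$. The solution for one cable is also a solution for one rigid link.

\emph{Two rigid links.} Read the components of $\gamma(\psi)$ in the basis $(n_1,n_2,\zeta)$. Let $\sigma_1,\sigma_2$ be the unit vectors along $R_d(n_1+\delta_0\gamma)$ and $R_d(n_2-\delta_0\gamma)$. The vector $\gamma'$ is never parallel to $n_1$ or $n_2$. So, for a small fixed $\delta_0>0$, we have $\partial_\psi\sigma_i\ne0$, and $\sigma_1,\sigma_2,\bar d$ are linearly independent. Define $\tau_1,\tau_2$ by
\[
\bar d\times\Big(\sum_i\varrho_i\tau_i\sigma_i-\kappa\Phi R_d(\partial_\theta^2a_0\times\zeta)\Big)=0,
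\]
and take $K$ and $s_i$ from Lemma~\ref{whirl}. For a smooth vector $v(t,\eta)$ to be chosen, let
\[
a=a_0+a_*,\qquad a_*=(v\cdot\gamma(\psi))\;\zeta\times(n_1+n_2).
\]
Since $a_*$ has a fixed direction,
\[
a\times\dot a=a_0\times\dot a_0+\frac d{dt}(a_*\times a_0)+2a_0\times\dot a_*.
\]
The last term has zero $\theta$-mean, so by (A1) Lemma~\ref{cone} still applies. Determine $T_1,T_2$ from \eqref{rod}, with $\mu_i=T_is_i$. We have
\begin{equation}
\ddot d=\Phi R_d\Big[\partial_\theta^2a_0\times\zeta+\eps K^2(v\cdot\gamma'')(n_1+n_2)+\tfrac\eps2\partial_\theta^2\big(a\times(a\times\zeta)\big)+O_\omega(\eta^3)\Big],\label{dd}
\end{equation}
and therefore $T_i=\tau_i+O_\omega(\eps\Phi)$, as Lemma~\ref{whirl} requires.

It remains to control the position. The vector $\sum_i\mu_i/\Phi$ is a smooth function of $(t,\psi,\theta,\eta,v,\dot v,\ddot v)$. It equals $\sum_i\tau_i\sigma_i/\Phi+O(\eps)$, so its $\theta$-mean is $O(\eps)$. Hence the mean over both phases has the form
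\[
\Big\langle\sum_i\mu_i\Big\rangle=\eps\Phi\,\Psi(t,\eta,v,\dot v,\ddot v)
\]
with $\Psi$ smooth. At order $\eps\Phi$, every term containing $v$ has zero $\theta$-mean, except for the contribution of the second term of \eqref{dd}. Indeed, each of the others is a product of a $\theta$-independent factor and a factor with zero $\theta$-mean. The second term adds $\kappa\eps\Phi K^2(v\cdot\gamma'')$ times $R_d(n_1+\delta_0\gamma)$ to $\varrho_1\mu_1$, and the same multiple of $R_d(n_2-\delta_0\gamma)$ to $\varrho_2\mu_2$. Thus
\[
\Psi|_{\eta=0}=\Psi_0(t)+\kappa K^2\delta_0\big(\varrho_1^{-1}-\varrho_2^{-1}\big)R_d\avg{\gamma\gamma''^T}\,v.
\]
The matrix multiplying $v$ is invertible, because $\varrho_1\ne\varrho_2$ and $\avg{\gamma\gamma''^T}=-\frac12\operatorname{diag}[1,1,4]$. By matching powers of $\eta$, we can choose the coefficients of $v=\sum_{j=0}^5\eta^jv_j(t)$ successively so that
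\[
\Psi=\eta^4m_0(\ddot x_d-g)+O(\eta^6).
\]
As $\eps\Phi=\eta^{-4}$, the quantity $m_0(\ddot x-\ddot x_d)$ is now the sum of a term of size $\Phi$ with zero $\theta$-mean, a $\theta$-independent term of size $\eps\Phi$ with zero $\psi$-mean, and $O(\eps)$. By (A1), each has a second primitive of size $O(\eps)$. We have obtained a force program, and Lemma~\ref{whirl} gives effort $O(\Phi)=O(\eps^{-3})$.

All of these constructions solve the full model with $f_i>0$, and with $T_i>0$ for cables. This completes the proofs of Propositions~\ref{P1} and~\ref{P2}.

\end{document}
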